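\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dive}{div}
\numberwithin{equation}{section}

\begin{document}

\title{Consistency of graph Laplacians on Shared Nearest Neighbor graphs by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Shared Nearest Neighbor (SNN) graph weights each pair of data points by the number of $k$-nearest neighbors ($k$-NN) they have in common. A theorem of Neuman states that, for $n$ samples from an $m$-dimensional manifold, its Laplacian converges pointwise to a multiple of the continuum $k$-NN operator, at the rate $(k/n)^{1/m}$. We give a short proof, which consists of one Taylor expansion, one use of Bernstein's inequality and one exchange of summation. No edge weight is approximated. The proof also shows that the multiple $1/(m+2)$ in the original statement must be corrected to $\alpha/(2^{m+1}(m+2))$, where $\alpha$ is the volume of the unit ball. The regularity hypotheses, the rate and the probability bound are the original ones, and the restrictions on $k$ are removed.
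\end{abstract}

\section{Introduction}

Many learning algorithms see a data set $X=\{x_1,\cdots,x_n\}\subset\mathbb{R}^d$ only through the Laplacian of a graph built on it. If the data are drawn from a density $p$ on an $m$-dimensional manifold $\mathcal{M}$, this Laplacian typically approximates a differential operator on $\mathcal{M}$, and the way $p$ enters the operator depends on the graph. We study the Shared Nearest Neighbor (SNN) graph, in which two points are similar when their lists of $k$-nearest neighbors ($k$-NN) overlap. This notion goes back to Jarvis and Patrick \cite{jarvis} and is valued for its behavior in high dimensions \cite{houle}.

\medskip

For graphs with a fixed connectivity radius, the pointwise limits are described in \cite{hein}. Ting, Huang and Jordan \cite{ting} allowed the radius to vary, and found that the undirected $k$-NN graph leads to a multiple of
\begin{equation}\label{def:manLap}
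\Delta^{snn}f:=-\frac{1}{2p}\dive(p^{1-2/m}\nabla f)
=-\frac{p^{-2/m}}{2}\Big(\Delta f+\Big(1-\frac2m\Big)\nabla\log p\cdot\nabla f\Big).
\end{equation}
Calder and Garc\'ia Trillos \cite{calder} proved that the error in this limit is $O((k/n)^{1/m})$ with high probability when
\begin{equation}\label{logscale}
(\log n)^{\frac{m}{m+4}}n^{\frac{4}{m+4}}\ll k\ll n.
\end{equation}
Directed $k$-NN graphs are treated in \cite{ting, flores, guerin}.

Neuman \cite[Theorem 3.1]{neuman} identified the same operator and the same rate for the SNN graph. The argument there, which is the only earlier one we know, approximates each edge weight by the mass of an intersection of two balls with unequal radii. It then passes through three intermediate operators, differentiates the mass twice with a transport formula, and ends with a nonlinear change of variables. The multiple of $\Delta^{snn}$ that it produces is incorrect, as we explain in \ref{sec:rami}.

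\medskip

We prove the theorem, with the correct multiple, without intersecting any balls. To say that $x$ and $y$ share the neighbor $z$ is to say that one can walk from $x$ to $z$ along a directed $k$-NN edge, and then from $z$ to $y$ against one. If we sum over $y$ before summing over $z$, the two steps separate and their contributions add. Each step ranges over a set that is nearly a single ball, so one computation handles both.

Several ingredients are borrowed. Replacing a neighborhood of variable radius by a recentered ball is an idea of \cite{ting}, as is squeezing a random radius between deterministic ones. The quantitative use of such a squeeze follows \cite{calder} and also appears in \cite{neuman}. It is well known that shared neighbors are counted by $AA^{T}$, where $A$ is the directed adjacency matrix; for citation graphs this is bibliographic coupling \cite{kessler}. Affinities of product form, with a smooth kernel and independent landmarks, are analyzed in \cite{shen}, and the generators of a kernel and of its adjoint are combined in \cite{berry}. Our contribution is to use the product structure on the sample itself, before any passage to integrals. The dependence between the two steps then plays no role.

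\medskip

\noindent{\it Outline.} Section \ref{sec:setup} defines the graph and its Laplacian. Section \ref{sec:main} states the theorem, discusses the constant, and lists the standard facts we quote. The whole proof is in Section \ref{sec:mainproof}.

\section{Set-up}\label{sec:setup}

\subsection{Preliminary}

{\it Basic manifold set-up.} We work in the setting of \cite{neuman}. Thus $\mathcal{M}\subset\mathbb{R}^d$ is a smooth, compact, connected submanifold without boundary, of dimension $m\geq2$, with the induced metric. Its sectional curvatures are at most $K$ in absolute value, its reach is $R$, and its injectivity radius is at least $i_0$. The points of $X=\{x_1,\cdots,x_n\}$ are drawn independently from a probability measure $\mu$ whose density $p\in C^2(\mathcal{M})$ satisfies $p\geq p_{min}>0$. They are distinct with probability one.

\medskip

\noindent{\it Basic notation.} We write $|x-y|$ and $B(x,r)$ for Euclidean distances and balls, and $d(x,y)$ and $\mathcal{B}(x,r)$ for geodesic ones. The unit ball of $\mathbb{R}^m$ has volume $\alpha$. We put $\Delta:=\dive\nabla$ and $\|f\|_{C^l(\mathcal{M})}:=\sum_{j=0}^{l}\|\nabla^{j}f\|_{\infty}$. The positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m,K,R,i_0,p_{min}$ and $\|p\|_{C^2(\mathcal{M})}$. Throughout, $1\leq k<n$ and
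\begin{equation*}
h:=(k/n)^{1/m}.
\end{equation*}

\subsection{SNN graph and SNN graph Laplacian}

For $x\in X$, let $\varepsilon_k(x)$ be the smallest $r$ such that $\overline{B(x,r)}$ contains at least $k$ points of $X\setminus\{x\}$.

\begin{definition}
The {\it neighbors} and the {\it reverse neighbors} of $x\in X$ are, respectively, the points of
\begin{equation*}
S^0(x):=\{y\in X\setminus\{x\}:|x-y|\leq\varepsilon_k(x)\},\qquad
S^1(x):=\{y\in X\setminus\{x\}:|x-y|\leq\varepsilon_k(y)\}.
\end{equation*}
The number of neighbors shared by $x,y\in X$ is $N(x,y):=\card(S^0(x)\cap S^0(y))$.
\end{definition}

The SNN graph has edge weights $N(x,y)/k$. Its unnormalized Laplacian, scaled exactly as in \cite{neuman}, is
\begin{align}
\nonumber\mathcal{L}^{snn}f(x)&:=\frac{(\alpha n/k)^{1+2/m}}{2^{m+2}n}\sum_{y\in X}\frac{N(x,y)}{k}(f(x)-f(y))\\
\label{def:graphLap}&\phantom{:}=-\frac{\alpha^{1+2/m}}{2^{m+2}}\cdot\frac{1}{k^2h^2}\sum_{y\in X}N(x,y)(f(y)-f(x)).
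\end{align}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm}
Let
\begin{equation*}
\kappa:=\frac{\alpha}{2^{m+1}(m+2)}.
\end{equation*}
For all $1\leq k<n$, $f\in C^3(\mathcal{M})$ and $(k/n)^{1/m}\leq t\leq(k/n)^{-1/m}$,
\begin{equation}\label{thmstatement}
\mathbb{P}\Big(\max_{1\leq i\leq n}|\mathcal{L}^{snn}f(x_i)-\kappa\Delta^{snn}f(x_i)|>C\|f\|_{C^3(\mathcal{M})}t\Big)\leq16n\exp(-ct^2(k/n)^{2/m}k).
\end{equation}
\end{theorem}

\begin{remark}
This is \cite[Theorem 3.1]{neuman} with $\kappa$ in place of $1/(m+2)$, and without the conditions on $k$ in \cite[Assumption 1]{neuman}. Equivalently, the original statement holds word for word once the factor $2^{m+2}$ in \eqref{def:graphLap} is replaced by $2\alpha$.
\end{remark}

\subsection{Ramifications of Theorem \ref{thm}}\label{sec:rami}

In the regime \eqref{logscale} we have $h\to0$ and $kh^4/\log n\to\infty$. Taking $t=h$ shows that the error is at most $C\|f\|_{C^3(\mathcal{M})}(k/n)^{1/m}$ with probability tending to one. The principal claim of \cite{neuman} therefore stands: up to scaling, the SNN and $k$-NN graph Laplacians have the same limit, and the rate is linear.

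The change of constant, however, is unavoidable. Let $f$ be nonconstant. Then $\Delta^{snn}f\not\equiv0$, because $2\int f\Delta^{snn}f\,d\mu=\int|\nabla f|^2p^{-2/m}\,d\mu>0$. Hence $\max_i|\Delta^{snn}f(x_i)|$ tends almost surely to $\|\Delta^{snn}f\|_\infty>0$. If a bound of the form \eqref{thmstatement} also held with a constant $\kappa'$ in the regime \eqref{logscale}, then $|\kappa-\kappa'|\max_i|\Delta^{snn}f(x_i)|$ would tend to zero in probability, so $\kappa'=\kappa$. Since $\alpha<2^m$, we have $\kappa<1/(2(m+2))$. The statement with $1/(m+2)$ thus fails for every $m\geq 2$.

\begin{remark}
The discrepancy can be located in the proof of \cite[Proposition 4.4]{neuman}, which gives a separate check on $\kappa$. In flat space with constant density, the rescaled edge weight is $\phi(u)=\mathrm{Vol}(B(0,1)\cap B(u,1))$. That proof replaces $\phi$ on $B(0,2)$ by its central value $\alpha$, although $\phi$ falls to $0$ at $|u|=2$. Since
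\begin{equation*}
\int_{B(0,2)}u_1^2\,\phi(u)\,du=\frac{2\alpha^2}{m+2}\quad\text{ and }\quad\int_{B(0,2)}u_1^2\,\alpha\,du=\frac{2^{m+2}\alpha^2}{m+2},
\end{equation*}
the replacement inflates the limit by $2^{m+1}$. A factor $\alpha$ is then omitted in the last display of that proof.
\end{remark}

\subsection{Outline of the proof for Theorem \ref{thm}}

Lemma \ref{lem} computes the mass, and the integrated increment of $f$, for deterministic versions of $S^0(x)$ and $S^1(x)$. Proposition \ref{prop} transfers both quantities to the sample. The theorem then follows by double counting. Besides Taylor's formula along geodesics, we use only the following standard facts.

\subsubsection{Local Riemannian geometry}

The exponential map $\exp_x$ is a diffeomorphism from the ball $|v|<\min\{i_0,K^{-1/2}\}$ in $T_x\mathcal{M}$ onto the geodesic ball of the same radius. On this ball $d(x,\exp_xv)=|v|$, and by Rauch's comparison theorem \cite{docarmo} the Jacobian satisfies
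\begin{equation}\label{jacobian}
J_x(v)=1+O(|v|^2).
\end{equation}
By \cite[Proposition 2]{garcia}, for $x,y\in\mathcal{M}$ with $|x-y|\leq R/2$,
\begin{equation}\label{dist}
|x-y|\leq d(x,y)\leq|x-y|+8R^{-2}|x-y|^3.
\end{equation}

\subsubsection{A measure concentration result}

We use Bernstein's inequality \cite[Chapter 2]{blm} in the following form. Let $y_1,\cdots,y_l$ be independent with law $\mu$, let $D\subset\mathcal{M}$ be a fixed Borel set, and let $g$ be a fixed Borel function with $|g|\leq1$ on $D$. Then for $\lambda>0$,
\begin{equation}\label{bernstein}
\mathbb{P}\bigg(\bigg|\sum_{j:\,y_j\in D}g(y_j)-l\int_Dg\,d\mu\bigg|\geq\lambda\bigg)\leq2\exp\bigg(-\frac{\lambda^2}{2l\mu(D)+4\lambda/3}\bigg).
\end{equation}

\section{Main proof}\label{sec:mainproof}

By homogeneity we may assume $\|f\|_{C^3(\mathcal{M})}=1$. Define the deterministic radius $\varepsilon$ by
\begin{equation*}
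\alpha p(x)\varepsilon(x)^m=k/n,\quad\text{ that is, }\quad\varepsilon=h(\alpha p)^{-1/m}\asymp h,
\end{equation*}
and let $\varepsilon^\star:=\max_{\mathcal{M}}\varepsilon$. We will compare $S^0(x)$ and $S^1(x)$ with
\begin{equation*}
D^0_s(x):=\{y\in\mathcal{M}:|x-y|\leq s\varepsilon(x)\},\qquad D^1_s(x):=\{y\in\mathcal{M}:|x-y|\leq s\varepsilon(y)\}.
\end{equation*}
The forward step ($\theta=0$) and the reverse step ($\theta=1$) will be described by
\begin{equation*}
\mathcal{G}_\theta f:=(\alpha p)^{-2/m}\bigg(\frac{\Delta f}{2(m+2)}+\Big(\frac{1}{m+2}-\frac{\theta}{m}\Big)\nabla\log p\cdot\nabla f\bigg).
\end{equation*}
Since $f\in C^3$ and $p\in C^2$, we have $\|\mathcal{G}_\theta f\|_{C^1(\mathcal{M})}\leq C$. By \eqref{def:manLap},
\begin{equation}\label{sumG}
\mathcal{G}_0+\mathcal{G}_1=-\frac{2\alpha^{-2/m}}{m+2}\,\Delta^{snn}.
\end{equation}

\begin{lemma}\label{lem}
There is a constant $h_0>0$ with the following property. If $h\leq h_0$, $x\in\mathcal{M}$, $\theta\in\{0,1\}$ and $1/2\leq s\leq3/2$, then $D:=D^\theta_s(x)$ lies in $\mathcal{B}(x,2\varepsilon^\star)$, and
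\begin{equation*}
\frac nk\,\mu(D)=s^m+O(h^2),\qquad\frac nk\int_D(f-f(x))\,d\mu=s^{m+2}h^2\mathcal{G}_\theta f(x)+O(h^3).
\end{equation*}
\end{lemma}

\begin{proof}
Put $r:=s\varepsilon(x)$, $b:=\nabla\log p(x)$ and $a:=-\theta r^2b/m$, so that $r\asymp h$ and $|a|=O(h^2)$. We show that in normal coordinates $D$ is nearly the ball $B(a,r)$.

Let $U:=B(0,2\varepsilon^\star)\subset T_x\mathcal{M}$. For small $h_0$, the map $\exp_x$ is a diffeomorphism on $U$ and $B(a,r)\subset U$. Also $D\subset\mathcal{B}(x,2\varepsilon^\star)=\exp_xU$ by \eqref{dist}, because $|x-y|\leq3\varepsilon^\star/2$ on $D$. For $v\in U$ and $y=\exp_xv$, \eqref{dist} and Taylor's formula give
\begin{equation*}
|x-y|^2=|v|^2+O(h^4),\qquad p(y)/p(x)=1+b\cdot v+O(h^2).
\end{equation*}
Now $y\in D$ exactly when the quantity
\begin{equation*}
|x-y|^2-r^2\big(p(y)/p(x)\big)^{-2\theta/m}=|v|^2-2a\cdot v-r^2+O(h^4)=|v-a|^2-r^2+O(h^4)
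\end{equation*}
is nonpositive. So in these coordinates $D$ differs from $B(a,r)$ only within a shell $\big||v-a|-r\big|\leq Ch^3$, whose volume is $O(h^{m+2})$. By \eqref{jacobian}, the measure $\frac nk\mu$ has density $\frac{s^m}{\alpha r^m}(1+b\cdot v+O(h^2))$ on $U$. Substituting $v=a+u$, we obtain for every continuous $g$
\begin{equation}\label{average}
\frac nk\int_Dg\,d\mu=\frac{s^m}{\alpha r^m}\int_{B(0,r)}g(\exp_x(a+u))\,(1+b\cdot u)\,du+O\Big(h^2\sup_{\mathcal{B}(x,2\varepsilon^\star)}|g|\Big).
\end{equation}
Over $B(0,r)$, odd functions average to zero and $uu^T$ averages to $\frac{r^2}{m+2}I$. Taking $g=1$ gives the first estimate. For $g=f-f(x)$, the supremum in \eqref{average} is $O(h)$, and
\begin{equation*}
g(\exp_x(a+u))=\nabla f(x)\cdot(a+u)+\tfrac12u\cdot\nabla^2f(x)u+O(h^3).
\end{equation*}
The right side of \eqref{average} is then
\begin{equation*}
s^m\Big(a\cdot\nabla f(x)+\frac{r^2}{m+2}\big(b\cdot\nabla f(x)+\tfrac12\Delta f(x)\big)\Big)+O(h^3)=s^{m+2}h^2\mathcal{G}_\theta f(x)+O(h^3).\qedhere
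\end{equation*}
\end{proof}

Next we pass to the sample. A single family of concentration estimates controls both the random radii and the sums.

\begin{proposition}\label{prop}
There is a constant $C_0\geq1$ with the following property. Let $h\leq h_0$ and $C_0h^2\leq\delta\leq1/2$. With probability at least $1-16n\exp(-c\delta^2k)$, for all $x\in X$ and $\theta\in\{0,1\}$ we have $S^\theta(x)\subset\mathcal{B}(x,2\varepsilon^\star)$ and
\begin{equation}\label{onestep}
\frac1k\card S^\theta(x)=1+O(\delta),\qquad\frac1k\sum_{y\in S^\theta(x)}(f(y)-f(x))=h^2\mathcal{G}_\theta f(x)+O(\delta h).
\end{equation}
\end{proposition}

\begin{proof}
Write $X^\theta_s(x):=D^\theta_s(x)\cap(X\setminus\{x\})$. Fix $i$, condition on $x=x_i$, and consider the eight choices of
\begin{equation*}
\theta\in\{0,1\},\qquad s\in\{1-\delta,1+\delta\},\qquad g\in\Big\{1,\frac{f-f(x)}{2\varepsilon^\star}\Big\}.
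\end{equation*}
For each choice, the set $D=D^\theta_s(x)$ and the function $g$ are fixed. By Lemma \ref{lem}, $|g|\leq1$ on $D$ and $n\mu(D)\leq Ck$. Apply \eqref{bernstein} to the other $n-1$ samples with $\lambda=\delta k/2$. Except with probability $2\exp(-c\delta^2k)$,
\begin{equation}\label{event}
\bigg|\frac1k\sum_{y\in X^\theta_s(x)}g(y)-\frac nk\int_Dg\,d\mu\bigg|\leq\frac\delta2+\frac{\mu(D)}{k}\leq\frac\delta2+Ch^2,
\end{equation}
where the last step uses $1/n\leq h^m\leq h^2$. By a union bound, all $8n$ of these inequalities hold with the stated probability. Assume that they do.

With $g=1$, \eqref{event} and Lemma \ref{lem} give
\begin{equation}\label{count}
\Big|\frac1k\card X^\theta_s(x)-s^m\Big|\leq\frac\delta2+Ch^2<\delta,
\end{equation}
once $C_0$ is chosen large enough; the constant $C$ here does not depend on $C_0$. Since $(1-\delta)^m\leq1-\delta$ and $(1+\delta)^m\geq1+\delta$, it follows that $\card X^0_{1-\delta}(x)<k<\card X^0_{1+\delta}(x)$. Hence $(1-\delta)\varepsilon\leq\varepsilon_k\leq(1+\delta)\varepsilon$ at every point of $X$. Using this at $x$ when $\theta=0$, and at the other points when $\theta=1$, we get
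\begin{equation*}
X^\theta_{1-\delta}(x)\subset S^\theta(x)\subset X^\theta_{1+\delta}(x)\subset\mathcal{B}(x,2\varepsilon^\star).
\end{equation*}
By \eqref{count}, both sets $X^\theta_{1\pm\delta}(x)$ have $k+O(\delta k)$ elements. This proves the first estimate in \eqref{onestep}. It also shows that $S^\theta(x)$ is obtained from $X^\theta_{1+\delta}(x)$ by deleting $O(\delta k)$ points, at each of which $f(y)-f(x)=O(h)$. So \eqref{event} with the second choice of $g$, together with Lemma \ref{lem}, yields
\begin{equation*}
\frac1k\sum_{y\in S^\theta(x)}(f(y)-f(x))=(1+\delta)^{m+2}h^2\mathcal{G}_\theta f(x)+O(h^3+\delta h)=h^2\mathcal{G}_\theta f(x)+O(\delta h).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Decrease $h_0$ so that $C_0h_0^2\leq1/2$. If $h>h_0$, the theorem is trivial: $N(x,y)\leq n$ gives $|\mathcal{L}^{snn}f|\leq Ch^{-2m-2}\leq C$, while $|\Delta^{snn}f|\leq C$ and $t>h_0$.

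Let $h\leq h_0$ and $\delta:=\min\{C_0th,1/2\}$. From $h\leq t\leq1/h$ we get $\delta\geq C_0h^2$ and $\delta\geq th/2$. Thus Proposition \ref{prop} applies, and its conclusion fails with probability at most $16n\exp(-ct^2h^2k)$. Suppose that it holds, and let $x\in X$.

Since $z\in S^0(y)$ if and only if $y\in S^1(z)$, exchanging the order of summation gives the exact identity
\begin{align*}
\sum_{y\in X}N(x,y)(f(y)-f(x))&=\sum_{z\in S^0(x)}\ \sum_{y\in S^1(z)}(f(y)-f(x))\\
&=\sum_{z\in S^0(x)}\bigg[(f(z)-f(x))\card S^1(z)+\sum_{y\in S^1(z)}(f(y)-f(z))\bigg].
\end{align*}
Here $d(x,z)=O(h)$, so $f(z)-f(x)=O(h)$ and $\mathcal{G}_1f(z)=\mathcal{G}_1f(x)+O(h)$. By \eqref{onestep} at $z$ with $\theta=1$, and because $h^3\leq\delta h$, the bracket equals
\begin{equation*}
k\big(f(z)-f(x)+h^2\mathcal{G}_1f(x)+O(\delta h)\big).
\end{equation*}
We sum over $z$, using \eqref{onestep} at $x$ with $\theta=0$, and find
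\begin{equation}\label{twostep}
\frac{1}{k^2h^2}\sum_{y\in X}N(x,y)(f(y)-f(x))=\mathcal{G}_0f(x)+\mathcal{G}_1f(x)+O(\delta/h).
\end{equation}
Finally $\delta/h\leq C_0t$, so \eqref{def:graphLap} and \eqref{sumG} give
\begin{equation*}
\mathcal{L}^{snn}f(x)=\frac{\alpha^{1+2/m}}{2^{m+2}}\cdot\frac{2\alpha^{-2/m}}{m+2}\,\Delta^{snn}f(x)+O(t)=\kappa\Delta^{snn}f(x)+O(t).\qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

The proof explains why the SNN and $k$-NN limits agree. Let $A$ be the adjacency matrix of the directed $k$-NN graph. The symmetrized weights $A+A^T$ allow either a forward or a reverse step, and by \eqref{onestep} they produce the operator $\mathcal{G}_0+\mathcal{G}_1$. The SNN weights $AA^T/k$ take the two steps in succession. Because the steps are short and all degrees are close to $k$, the mean increments add, and \eqref{twostep} gives the same operator.

\end{document}
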